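\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pol}[1]{\text{\it #1}}
\begin{document}
\title{Loss ratio of EDF with early discarding under exponential service times: a short proof and a counter-example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das, Jenkins and Sengupta compared six policies for a preemptive single server firm real time system with renewal arrivals, exponential service times and independent and identically distributed (i.i.d.) relative deadlines. The policies are earliest deadline first (EDF) and first come first served (FCFS), each used alone, with the early discarding technique (EDT), or with exact admission control (EAC). Their main theorem states that EDF-EDT has the smallest loss ratio of the six. We show that three of its five comparisons are true and two are false, so that it cannot be proved in full. The comparisons with EDF-EAC, EDF and FCFS are proved for any finite number of jobs with i.i.d.\ exponential service times, and for arbitrary arrival epochs and deadlines independent of those times. The proof rests on the memoryless property and needs no calculation of densities. The comparisons with FCFS-EDT and FCFS-EAC fail in a slightly overloaded queue with periodic arrivals and suitable i.i.d.\ relative deadlines. We do not decide these two comparisons for Poisson arrivals.
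\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a firm real time system, a job that is unfinished at its deadline is lost. A scheduler can therefore save effort by turning away jobs that cannot finish. It may do so when they arrive, or it may wait until they reach the server. It is natural to ask which choice loses fewer jobs, and which order of service should go with it.

We study this question in the model of Das, Jenkins and Sengupta \cite{djs}. There is one server and an unlimited buffer, preemption costs nothing, and deadlines apply to the end of service. The service time and the deadline of a job are revealed when it arrives. Throughout, the service times are i.i.d.\ exponential and independent of the arrival epochs and deadlines, and their mean is the unit of time. In a $G/M/1/G$ queue, the arrivals moreover form a renewal process, and the relative deadlines are i.i.d.\ and independent of the arrivals.

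The {\it FCFS} policy gives priority to the earliest arrival. The {\it EDF} policy gives preemptive priority to the earliest absolute deadline, with ties broken in order of arrival. Either can be modified in two ways. Under {\it EAC}, a new job is admitted exactly when it and all the admitted jobs can still finish on time. Under {\it EDT}, every job is admitted, but a job about to start or resume service is discarded if its remaining service time exceeds the time left to its deadline.

That {\it EDF} loses no more than {\it FCFS} follows from the work of Towsley and Panwar \cite{tp}. The main theorem of \cite{djs} is that, in every $G/M/1/G$ queue, {\it EDF-EDT} loses no more than any of the other five policies.\footnote{Numbered statements of \cite{djs}, and our comments on their proofs, refer to the arXiv version. The subject is also treated in the later report \cite{report} and the thesis \cite{thesis}.} Its substance lies in the comparisons with {\it EDF-EAC} (Proposition~6 there) and with {\it FCFS-EDT} (Proposition~7 there). The argument given for the former changes the policy one arrival at a time, singles out the first job displaced by the new arrival, and computes and compares the conditional distributions of two service times. It also uses, without proof, the assertion that freeing the server sooner increases the expected number of later completions. The argument for the latter appeals to the same calculation.

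In this article, we give a simpler and complete proof of the comparison with {\it EDF-EAC}, and we remove the renewal and i.i.d.\ assumptions on arrivals and deadlines. We keep from \cite{djs} the device of changing one arrival at a time, but we never identify a displaced job or compute a density. We then show that the comparison with {\it FCFS-EDT}, and with it the comparison with {\it FCFS-EAC}, is false in a $G/M/1/G$ queue with periodic arrivals. Thus no proof of the whole theorem exists, and each of its five comparisons is either proved or refuted here.

Section~\ref{dom} states the dominances that hold, and Section~\ref{periodic} describes the counter-example. Section~\ref{conclusion} records what remains open. The proofs are collected in the appendix and rely on no result of \cite{djs}.

\section{Dominances for arbitrary arrivals and deadlines}\label{dom}
Let $L_{sp}(N)$ be the expected number of jobs lost under the policy $sp$ when only the first $N$ jobs are offered. The loss ratio is $\alpha_{sp}=\lim_{N\to\infty}L_{sp}(N)/N$, so an inequality valid for every $N$ passes to loss ratios.

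\bigskip
\textit{Proposition} 1.
Let the service times be i.i.d.\ exponential and independent of the arrival epochs and deadlines, which are otherwise arbitrary. Then, for every $N$,
\[
L_{\pol{EDF-EDT}}(N)\le L_{\pol{EDF-EAC}}(N).
\]

The idea is to regard an admitted job as booking server time as late as its deadline allows. This way of measuring spare time under {\it EDF} goes back to Chetto and Chetto \cite{chetto}. We turn a job governed by {\it EDT} into such a booking by moving its deadline backwards and booking the time that the deadline passes over. Overtaking another job with the same deadline changes nothing in distribution. Booking time can only take capacity away from the remaining jobs, and this cannot help them on average.

The other two true comparisons are known, from \cite[Proposition~2]{djs} and \cite{tp}. We include short proofs for completeness.

\bigskip
\textit{Proposition} 2.
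Under the assumptions of Proposition~1, for every $N$,
\[
L_{\pol{EDF-EDT}}(N)\le L_{\pol{EDF}}(N)\le L_{\pol{FCFS}}(N).
\]

\section{Periodic arrivals: a non-dominance}\label{periodic}
Under service in order of arrival, the epoch at which a job will reach the server is known when it arrives, and the job cannot delay its predecessors. Hence {\it FCFS-EDT} and {\it FCFS-EAC} complete the same jobs, as observed in \cite{djs}. Both can do better than {\it EDF-EDT}.

\bigskip
\textit{Counter-example 1.} Let the service times be i.i.d.\ exponential with mean $1$, and put $T=0.99$. Job $n$ arrives at time $nT$ and has relative deadline $c+TK_n$. The $K_n$ are i.i.d., independent of the service times, with
\begin{align*}
\Pr(K_n=0)&=1-p,\\
\Pr(K_n=j)&=p\beta(1-\beta)^{j-1}\quad(j\ge1),\qquad \beta=p^3 .
\end{align*}
This is a $G/M/1/G$ queue with a finite mean relative deadline.

\bigskip
\textit{Proposition} 3.
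In this queue, for every sufficiently small $p>0$ and every sufficiently large $c$ (depending on $p$),
\[
\liminf_{N\to\infty}\frac{L_{\pol{EDF-EDT}}(N)}{N}>
\limsup_{N\to\infty}\frac{L_{\pol{FCFS-EDT}}(N)}{N}.
\]

The two policies agree when $p=0$, and a rare job with an extended deadline harms each of them in its own way. Under {\it FCFS-EDT}, the job keeps its place but is almost always served, however long it is. Under {\it EDF-EDT}, it leaves a hole in the regular sequence of deadlines and later shares a deadline with another job. The proof shows that the second harm is the greater, to first order in $p$. The order within ties does not matter, provided that it is fixed independently of the service times (Lemma~2).

Proposition~3 contradicts Proposition~7 of \cite{djs}. In Case~3 of the argument given there, the new job is one that {\it FCFS-EDT} would discard. This bounds its service time from below, and the calculation to which that argument appeals contains no such condition.

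Propositions~1 and~3 together show that {\it EDF-EAC} also loses strictly more than {\it FCFS-EAC} in this queue. Hence Conjecture~1 of \cite{djs}, which asserts the opposite order for all $G/M/1/G$ queues, is false as well.

\section{Concluding Remarks}\label{conclusion}
With exponential service times and service in order of deadline, discarding at the server is at least as good on average as exact admission control, whatever the arrival epochs and deadlines. Once early discarding is in force, however, the order of deadlines need not be the best order, even in a $G/M/1/G$ queue. This answers in the negative the question of optimality raised at the end of \cite{djs}.

The advantage of {\it FCFS-EDT} established here is very small, and it is not a reason to prefer that policy in practice. Our example depends on the regularity of the arrivals. We leave open whether {\it EDF-EDT} dominates {\it FCFS-EDT} under Poisson arrivals, the case simulated in \cite{djs}.

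\appendices
\section{Proofs of propositions}
For Propositions~1 and~2, we condition on the arrival epochs and deadlines, and so treat them as fixed.

A \textit{list} is a finite sequence of items in decreasing order of preemptive priority. An item is either a job, subject to {\it EDT}, or a \textit{reservation}. A reservation is a fixed amount of work, released at a fixed epoch and never discarded. The \textit{value} of a list is the expected number of its jobs that are completed.

No item is affected by those below it, so the schedule can be built from the top. An item released at $a$ is \textit{offered} the set $F$ of instants left free by the items above it, and it uses $F\cap[a,\tau]$, where $\tau$ is its exit time.

The schedule is unchanged if a job exits as soon as its remaining service time exceeds the time left to its deadline, and we adopt this convention. Write $f(t)$ for the length of $F\cap[a,t]$. For a job with service time $S$ and deadline $d$, and for $a\le t\le d$,
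\begin{equation}\label{status}
\begin{aligned}
\text{completed by }t&\iff S\le f(t),\\
\text{present at }t&\iff f(t)<S\le f(t)+d-t,
\end{aligned}
\end{equation}
because $f(t)$ is non-decreasing and $f(t)-t$ is non-increasing.

\bigskip
\textit{Lemma} 1. Enlarging the set of instants offered to a list does not reduce its value.

\smallskip
\textit{Proof.} Give each job an independent Poisson process of rate $1$ on $[a,d]$. Let the job be completed at its first point lying in $F$. If there is no such point, let it be lost and exit at its last point, or at $a$ if it has no points at all. The job is then completed by $t$ with probability $1-e^{-f(t)}$, and present at $t$ with probability $e^{-f(t)}(1-e^{-(d-t)})$. These probabilities agree with (\ref{status}), and they determine the joint law of exit time and outcome. Going down the list, we therefore obtain a schedule with the correct law.

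Now fix the points and enlarge $F$. A completed job stays completed, and no job or reservation exits later. The set $F\setminus[a,\tau]$ offered to the next item is thus enlarged too, and the lemma follows by induction.\hfill$\square$

\bigskip
\textit{Lemma} 2. Interchanging two adjacent jobs with the same deadline $d$ does not change the value of a list.

\smallskip
\textit{Proof.} Condition on the set offered to the pair, and let $a$ be the later of their arrival epochs. Their order matters only from time $a$ on, and only if both are present then. Given this event, (\ref{status}) shows that their remaining service times are independent exponential variables, each conditioned to be at most $d-a$. So the interchange merely relabels two i.i.d.\ variables.\hfill$\square$

\bigskip
Let $t_0$ be the current time, and let $t_1<t_2<\cdots$ be the later arrival epochs and deadlines. A \textit{calendar} is a vector $r$ with $0\le r_i\le t_i-t_{i-1}$, where $r_i$ is the time booked in the cell $(t_{i-1},t_i]$. The unbooked time before $t_i$ is
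\[
\sigma_i=t_i-t_0-(r_1+\cdots+r_i).
\]
For $s\le\sigma_i$, let $r\oplus_i s$ be the calendar obtained by booking $s$ more units, first in cell $i$, then in cell $i-1$, and so on.

Fix a set of jobs arriving at or after $t_0$. Let $R_i$ be a reservation of length $r_i$ released at $t_0$, and let $V(r)$ be the value of the list
\[
R_1,\ \text{jobs due at }t_1,\ R_2,\ \text{jobs due at }t_2,\ \ldots
\]
Jobs due at $t_0$ are never served and may be ignored. Since each reservation fits in its cell, induction on $i$ shows that the items above $R_i$ use no time after $t_{i-1}$.

\bigskip
\textit{Lemma} 3. Insert among the jobs due at $t_i$ a further job $J$, which arrives at $t_0$, is due at $t_i$, and has an independent exponential service time $S$. The value of the new list is at least
\[
\E[1+V(r\oplus_iS);\,S\le\sigma_i]+e^{-\sigma_i}V(r).
\]

\textit{Proof.} The reservations keep $J$ waiting at least until $t_i-\sigma_i$, so $J$ is never served if $S>\sigma_i$. The value is therefore $U_i(r)+e^{-\sigma_i}V(r)$, where $U_i(r)$ is the contribution of the event $S\le\sigma_i$. By Lemma~2, $U_i(r)$ does not depend on the position of $J$ among the jobs due at $t_i$. We prove
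\begin{equation}\label{claim}
U_i(r)\ge \E[1+V(r\oplus_iS);\,S\le\sigma_i]
\end{equation}
for all calendars by induction on $i$. Both sides vanish for $i=0$.

Place $J$ directly after $R_i$, and put $\delta=t_i-t_{i-1}-r_i$. Condition on $S$ and on the set $F$ offered to $R_i$, and let $f(t)$ be the length of $F\cap[t_0,t]$. Job $J$ is completed exactly when $r_i+S\le f(t_i)$. Since $F$ contains every instant after $t_{i-1}$, this condition reads
\begin{equation}\label{fits}
S-\delta\le f(t_{i-1}).
\end{equation}

{\sc Case 1.} Let $S\le\delta$. Then $J$ is completed, and the pair $(R_i,J)$ acts as one reservation of length $r_i+S$.

{\sc Case 2.} Let $\delta<S\le\sigma_i$. Replace $(R_i,J)$ by $(J',R_i')$, where the job $J'$ has service time $S-\delta$ and deadline $t_{i-1}$, the reservation $R_i'$ has length $r_i+\delta$, and both are released at $t_0$. By (\ref{fits}), $J'$ is completed exactly when $J$ is.

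We check that the new pair uses every instant that the old pair uses. If (\ref{fits}) holds, each pair uses the first $r_i+S$ units of $F$. Suppose that it fails. The new pair still uses the first $r_i$ units. At any instant $t$ at which $J$ is served, we have $r_i+S-f(t)\le t_i-t$, so
\[
f(t_{i-1})<S-\delta\le f(t)+t_{i-1}-t .
\]
This forces $t<t_{i-1}$, and then $J'$ is present at $t$ by (\ref{status}), as required. By Lemma~1, applied to the items below the pair, the replacement does not increase the expected number of completions.

Given $S>\delta$, the variable $S-\delta$ is again exponential, and $S\le\sigma_i$ means $S-\delta\le\sigma_{i-1}$. The two cases therefore give
\[
U_i(r)\ge\E[1+V(r\oplus_iS);\,S\le\delta]+e^{-\delta}U_{i-1}(r\oplus_i\delta).
\]
As $(r\oplus_i\delta)\oplus_{i-1}s=r\oplus_i(\delta+s)$, the induction hypothesis yields (\ref{claim}).\hfill$\square$

\bigskip
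\textit{Proof of Proposition 1.} Under {\it EDF-EAC}, let $W_l$ be the admitted work that remains at $t_0$ and is due by $t_l$. Put
\[
\sigma_i=\min_{l\ge i}\,(t_l-t_0-W_l).
\]
Then $\sigma_0=0$ and $0\le\sigma_i-\sigma_{i-1}\le t_i-t_{i-1}$, so these numbers define a calendar $r$. It evolves as follows.
\begin{enumerate}
\item A new job due at $t_i$ is admitted exactly when $S\le\sigma_i$. Admission changes $\sigma_l$ to $\sigma_l-S$ for $l\ge i$, and to $\min(\sigma_l,\sigma_i-S)$ for $l<i$. That is, $r$ becomes $r\oplus_iS$.
\item During $h$ units of time without arrivals, each $W_l$ becomes $(W_l-h)^+$. Hence the sum $r_1+\cdots+r_i=\max_{l\ge i}(W_l-t_l+t_i)$ becomes $(r_1+\cdots+r_i-h)^+$. This is the effect of serving $R_1,R_2,\ldots$ in order.
\end{enumerate}

Let $v_n$ be the expected number of admissions among the first $n$ jobs plus $\E V(r)$, where $r$ is the calendar just after the $n$th decision and $V$ is formed with jobs $n+1,\ldots,N$. For $n=0$, take the empty calendar. By 2), the list defining $v_{n-1}$ reaches the $n$th arrival with the same calendar as {\it EDF-EAC}. This calendar is independent of the service times of jobs $n,\ldots,N$. Lemma~3 and 1) thus give $v_{n-1}\ge v_n$, whence
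\[
N-L_{\pol{EDF-EDT}}(N)=v_0\ge v_N=N-L_{\pol{EDF-EAC}}(N).
\]
This is the assertion.\hfill$\square$

\bigskip
\textit{Proof of Proposition 2.} Run {\it EDF} and {\it EDF-EDT} with the same service times. Under both, a job is completed exactly when $S\le f(d)$. Suppose that a job is offered under {\it EDF-EDT} every instant that it is offered under {\it EDF}. If {\it EDF} completes it, then {\it EDF-EDT} completes it no later. Otherwise {\it EDF} keeps it until its deadline. In both cases the inclusion of offered sets passes to the next job in order of priority. The first inequality follows by induction.

By the memoryless property, {\it EDF} and {\it FCFS} can both be driven by one Poisson process of rate $1$, each point of which completes the job in service, if any. Each policy then matches points to distinct jobs whose intervals $[a,d]$ contain them. The {\it EDF} matching is a largest one, by the following exchange argument (cf.\ Glover \cite{glover}). At the first point where another matching differs from it, {\it EDF} chooses some job $j$. Give that point to $j$ in the other matching too. If this displaces a job and frees a later point of $j$, match those two, which is possible since the displaced job is due no earlier than $j$. The size does not fall, and repetition leads to the {\it EDF} matching. This proves the second inequality.\hfill$\square$

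\bigskip
\textit{Proof of Proposition 3.} We measure both policies with the relative value function of the queue with $p=0$ and no idle time. This is a standard method in the perturbation theory of Markov chains \cite{schweitzer}, but we use no result from that theory.

\smallskip
{\sc Step 1: the value function.} Call the time between the server becoming free and a deadline the \textit{gap}. A job with exponential service time $S$ that meets a gap $x$ is lost with probability $\eta(x)=\min(1,e^{-x})$. Its effect on the gap is described by the operator
\[
Q\varphi(x)=\E[\varphi(x-S);\,S\le x]+\eta(x)\varphi(x).
\]
On $x\ge0$, this operator acts by
\begin{align*}
x&\mapsto x-1+(1+x)e^{-x},\\
e^{-x}&\mapsto xe^{-x}+e^{-2x},\\
e^{-jx}&\mapsto \frac{e^{-x}-e^{-jx}}{j-1}+e^{-(j+1)x}\qquad(j\ge2).
\end{align*}
Put $q=e^{-T}$, $b_1=1$, and $b_j=jq^jb_{j-1}/(j-1+q^j)$ for $j\ge2$. These numbers decay faster than any geometric sequence. Define
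\begin{align*}
u(y)&=y-\sum_{j\ge1}\frac{b_j}{j}e^{-jy}\qquad(y\ge-T),\\
M&=1+e^T-\sum_{j\ge2}\frac{b_j}{j(j-1)} .
\end{align*}
Comparing coefficients gives, for $x\ge0$,
\begin{equation}\label{poisson}
Qu(x)=u(x-T)-(1-T)+M\eta(x).
\end{equation}
Extend $u$ below $-T$ by requiring (\ref{poisson}) also for $x<0$, where $Qu(x)=u(x)$. Then $u$ is continuous. Its right derivative $u'$ is positive and bounded, and has period $T$ on the negative half-line.

Charge a job the fall in $u$ that it causes, plus $M$ if it is lost. By (\ref{poisson}), its expected charge at gap $x$ is the bounded function
\begin{equation}\label{k}
\begin{aligned}
k(x)&=M\eta(x)+u(x)-Qu(x)\\
&=1-T+u(x)-u(x-T).
\end{aligned}
\end{equation}
For $x\ge0$, this gives
\begin{equation}\label{kseries}
k(x)=1+\sum_{j\ge1}\gamma_je^{-jx},\quad \gamma_j=\frac{b_j(e^{jT}-1)}{j}>0 .
\end{equation}
In particular, $\gamma_1=e^T-1$, $\gamma_2=\tanh T$ and $M=k(0)>1$.

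\smallskip
{\sc Step 2: slots.} Put $d_n=c+nT$. Under {\it FCFS-EDT}, let \textit{slot} $n$ consist of job $n$. Under {\it EDF-EDT}, let it consist of the jobs due at $d_n$. In either case, the jobs of slots $1,\ldots,n$ have arrived by $nT$ and have priority over all others. Let $w_n$ be the larger of $nT$ and the last instant at which any of them is served, with $w_0=0$. These jobs keep the server busy throughout $(nT,w_n)$.

Let $\ell_n$ be the number of jobs lost from slot $n$. The gaps before and after the slot, and its charge, are
\begin{gather*}
x_n=d_n-w_{n-1},\qquad y_n=d_n-w_n,\\
\xi_n=M\ell_n+u(x_n)-u(y_n)\ge0 .
\end{gather*}
We have $x_n=y_{n-1}+T$ and $y_n\le c=y_0$. Under {\it EDF-EDT}, also $y_n\ge0$. Write $\langle X_n\rangle=N^{-1}\sum_{n\le N}\E X_n$. By (\ref{k}) and telescoping,
\begin{equation}\label{balance}
M\langle\ell_n\rangle=1-T+\langle\xi_n-k(x_n)\rangle+\frac{\E u(y_N)-u(c)}{N}.
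\end{equation}
Arrivals after the $N$th do not affect slots $1,\ldots,N$. Hence $L_{sp}(N)/N$ equals $\langle\ell_n\rangle$ for {\it FCFS-EDT}, and is at least $\langle\ell_n\rangle$ for {\it EDF-EDT}.

\smallskip
{\sc Step 3: idle time is negligible.} Under either policy, $y_n\le x_n$. If $K_n=0$, then either job $n$ is completed and $y_n\le x_n-S_n$, or it is lost and $y_n<S_n$. Here $S_n$ is its service time. Since $(K_n,S_n)$ is independent of $x_n$, for $0<\theta<1$ we get
\[
\E e^{\theta x_{n+1}}\le e^{\theta T}\Big(p+\frac{1-p}{1+\theta}\Big)\E e^{\theta x_n}+\frac{e^{\theta T}}{1-\theta}.
\]
Let $p<1-T$. The coefficient of $\E e^{\theta x_n}$ is then below $1$ for small $\theta$, so $\limsup_n\E e^{\theta x_n}$ has a bound independent of $c$. Therefore $\limsup_n\Pr(x_n>c)\to0$ as $c\to\infty$.

Let $i$ be the least index of a job in slot $n$, with $i=n$ if the slot is empty. Call the slot \textit{regular} if $x_l\le c$, that is, $w_{l-1}\ge lT$, for all $i\le l\le n$. Earlier slots then keep the server busy from $iT$ to $w_{n-1}$. So the jobs of a regular slot have all arrived by $w_{n-1}$, have had no service, and are tested one after another from that time. For any integer $h$ with $0\le h<n$, slot $n$ is irregular with probability at most
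\[
\Pr(K_1>h)+\sum_{l=n-h}^n\Pr(x_l>c).
\]
Choosing first $h$ and then $c$ large makes this at most $p^2$ for all large $n$, under both policies. From now on, estimates hold for all sufficiently large $N$ (depending on $p$ and $c$), and the constants in $O(\cdot)$ are independent of $p$, $c$ and $N$.

For large $n$, outside an event of probability $O(p)$, slot $n$ is regular and contains only job $n$, with $K_n=0$. It then acts on the gap as in Step~1. Moreover, a slot contains on average at most $p$ jobs with extended deadlines. Since $y_n=x_{n+1}-T$, it follows that
\begin{align}
\langle Q\varphi(x_n)\rangle&=\langle\varphi(x_n-T)\rangle+O(p),\label{stat}\\
\langle\eta(x_n)\rangle&=\langle\ell_n\rangle+O(p),\label{loss}
\end{align}
for each fixed bounded $\varphi$. Under {\it EDF-EDT}, boundedness on $[0,\infty)$ is enough.

\smallskip
{\sc Step 4: a lower bound for EDF-EDT.} Condition on the membership of slots $1,\ldots,n-1$ and on the service times of their jobs. This determines $x_1,\ldots,x_n$ and the number $Z_n$ of jobs among the first $n-1$ that lie in none of these slots. Each of those jobs belongs to slot $n$ with probability $\beta$, and job $n$ does so with probability $1-p$, all independently.

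Unconditionally, $Z_n$ is a sum of independent indicators, and its mean increases to $p/\beta$. Hence
\[
\limsup_n\E(\beta Z_n-p)^2\le p\beta=p^4 .
\]
So, for large $n$, the conditional probabilities that the slot contains one job and two jobs are $1-2p$ and $p$, up to errors of mean absolute value $O(p^2)$.

Regularity of slot $n$ does not depend on the service times of its jobs. A regular slot therefore has expected charge $k(x_n)$ if it contains one job, and $k(x_n)+Qk(x_n)$ if it contains two. All other charges are non-negative. With (\ref{stat}), this gives
\begin{align*}
\langle\xi_n-k(x_n)\rangle&\ge p\langle Qk(x_n)-k(x_n)\rangle-O(p^2)\\
&\ge p\langle k(x_n-T)-k(x_n)\rangle-O(p^2).
\end{align*}
Here $x_n\ge T$. For $x\ge T$, the terms $j=1,2$ of (\ref{kseries}) show that
\begin{multline*}
k(x-T)-k(x)\\
\ge(e^T-1)^2e^{-x}+(\tanh T)(e^{2T}-1)e^{-2x}.
\end{multline*}
Next, apply (\ref{stat}) to $\varphi(x)=e^{-2x}$, for which $Q\varphi(x)\ge e^{-x}-e^{-2x}$. This yields
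\[
(e^{2T}+1)\langle e^{-2x_n}\rangle\ge\langle e^{-x_n}\rangle-O(p).
\]
Put $A=(e^T-1)^2+\tanh^2T$. The last three displays and (\ref{loss}) give $\langle\xi_n-k(x_n)\rangle\ge pA\langle\ell_n\rangle-O(p^2)$. Since $y_N\ge0$, we conclude from (\ref{balance}) that
\begin{equation}\label{lower}
\frac{L_{\pol{EDF-EDT}}(N)}{N}\ge\frac{1-T}{M-pA}-O(p^2).
\end{equation}

\smallskip
{\sc Step 5: an upper bound for FCFS-EDT.} In a regular slot with $x_n=x$ and $TK_n=m$, the job is completed exactly when $S\le x+m$. Its expected charge exceeds $k(x)$ by
\[
D_m(x)=\E[u(x)-u(x-S)-M;\ x<S\le x+m].
\]
This is uniformly bounded, and $D_0=0$. Put
\begin{align*}
\psi(x)&=Q(u')(x)-u'(x-T),\\
B&=\int_0^\infty e^{-s}\{u(0)-u(-s)\}\,ds .
\end{align*}
For $x\ge0$ we have $(Qu)'(x)=Q(u')(x)-e^{-x}\{u(x)-u(0)\}$. Differentiating (\ref{poisson}) thus gives $\psi(x)=e^{-x}\{u(x)-u(0)-M\}$. Hence, for $x\ge0$,
\begin{align*}
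D_m(x)&=e^{-x}\int_0^me^{-s}\{u(x)-u(-s)-M\}\,ds\\
&\le(1-e^{-m})\psi(x)+B\eta(x).
\end{align*}

Two kinds of slot are not covered by this bound. Irregular slots contribute $O(p^2)$ to the average, because $x_n-y_n\le T+S_n$ bounds their expected charge. If $x_n<0$, then at time $d_n$ the server is working on a job $i<n$, which must have $K_i>0$. The service of such a job covers at most $1+S_i/T$ of the instants $d_n$. So slots with $x_n<0$ have frequency $O(p)$, and those that also have $K_n>0$ have frequency $O(p^2)$.

Now $K_n$ is independent of $x_n$, and $\langle\psi(x_n)\rangle=O(p)$ by (\ref{stat}). Using the bound on $D_m$ when $K_n>0$, and then (\ref{loss}), we get $\langle\xi_n-k(x_n)\rangle\le pB\langle\ell_n\rangle+O(p^2)$. Since $y_N\le c$, we conclude from (\ref{balance}) that
\begin{equation}\label{upper}
\frac{L_{\pol{FCFS-EDT}}(N)}{N}\le\frac{1-T}{M-pB}+O(p^2).
\end{equation}

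\smallskip
{\sc Step 6: the constants.} Integration by parts and the periodicity of $u'$ give
\[
B=\frac1{1-q}\int_0^Te^{-s}u'(-s)\,ds=1+\frac{T}{1-q}+\sum_{j\ge2}z_j,
\]
where
\[
z_j=\frac{b_j(e^{(j-1)T}-1)}{(j-1)(1-q)} .
\]
Here $z_2=1/\cosh T$, and for $j\ge3$,
\[
\frac{z_j}{z_{j-1}}\le q^j\,\frac{e^{(j-1)T}-1}{e^{(j-2)T}-1}\le q^j(1+e^T)\le q^3+q^2 .
\]
For $T=0.99$ we have $2.6912<e^T<2.6913$. It follows that $q^3+q^2<1/5$, $z_2<0.654$ and $T/(1-q)<1.576$, while $(e^T-1)^2>2.860$ and $\tanh^2T>0.573$. Therefore
\[
B<1+1.576+\tfrac54(0.654)<3.40<3.43<A .
\]
The lower bound (\ref{lower}) exceeds the upper bound (\ref{upper}) by at least $p(1-T)(A-B)/M^2-O(p^2)$. For small $p$, this is a positive number independent of $N$, and the proposition follows.\hfill$\square$

\end{document}
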